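# Attaining the Bayes error rate by pooling univariate rank nearest neighbor votes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study rules that classify a $p$-variate observation ($p\ge2$) from nothing but the class labels of its left and right rank nearest neighbors on linear features. A majority poll of the features can fail even on separated classes, however many features are used. We give another way of pooling the same first-stage votes. For arbitrary class densities and suitably designed features, its limiting error rate tends to the Bayes error rate as the number of features grows. For uniformly random features and $n$ training points we locate a threshold at $n^{1-1/p}$ features, up to logarithmic factors. Above it, the rule attains the Bayes error rate for all Lipschitz densities with bounded support. Below it, for a certain pair of smooth densities, no pooling of any fixed number of stages does so.

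*Keywords:* Bayes error rate; Classification; Rank nearest neighbor; Random projection; Combining classifiers

## 1. Introduction

Let the classes $\omega_1,\dots,\omega_s$ have prior probabilities $\xi_l$ and densities $f_l$ on $\mathbb R^p$. Put $g_l=\xi_lf_l$ and $g=\sum_lg_l$. We are given $n$ independent labeled observations from this mixture and must classify a further observation $Z=z$. We write $R_n$ for the total probability of misclassification (TPMC) of a rule. It is at least the Bayes error rate $R^*=1-\int\max_lg_l$, and the rule is *consistent* if $R_n\to R^*$.

The limiting TPMC of the nearest neighbor rule is at most $2R^*$ (Cover and Hart, 1967), and the $k$-NN rule is consistent when $k\to\infty$ and $k/n\to0$ (Stone, 1977). For $p=1$ one can avoid distances by sorting the data and reading the labels on either side of $z$. Such rank nearest neighbor (RNN) rules were studied by Anderson (1966), Das Gupta and Lin (1980) and Bagui (1993).

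Bagui and Pal (1995) gave an $m$-stage version, which moves outward until the left and right labels agree. For $p\ge2$ they ran it on each coordinate and polled the votes, and they left the theory of this multivariate rule open. The underlying question is whether univariate rank votes, combined in any way at all, can do the work of multivariate nearest neighbors.

To make this precise, call a nonzero linear function $x\mapsto\theta\cdot x$ a *feature*. Its *$m$-stage report* is the ordered list of labels of the $m$ training points just below $z$ and the $m$ just above $z$ on that feature. Its *first-stage vote* $\phi_l\in\{0,\frac12,1\}$ is half the number of the two immediate neighbors that belong to $\omega_l$. If $z$ is extreme, its only neighbor counts twice.

An *$m$-stage feature-wise rule* chooses $J$ features independently of the data. Its decision is a possibly randomized function of their directions and reports. It sees no feature values, and it is not told when two features have the same training point as a neighbor.

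There is a strong reason to expect such rules to fail. A rank neighbor lies close to a hyperplane through $z$, but usually far from $z$. Its label reflects the class proportions along the whole hyperplane, and these need not determine the Bayes decision (Lemma 4.1).

The missing information turns out to lie in the dependence among the votes. A training point very close to $z$ can be a rank neighbor on a whole group of related features, and then almost no member of the group gives its class a zero vote. The following rule detects and counts such groups.

**Committee RNN algorithm**

The input is a number $T\ge3$ and a family of sets of features, called *committees*, with weights summing to one.

1. Find the first-stage votes of every feature.
2. For each committee and each class, let $F_l$ be the fraction of members with $\phi_l=0$. Put $F_l=1$ for an empty committee.
3. Let $\bar F_l$ be the weighted mean of $F_l$ over the committees.
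4. Say that a committee *endorses* $\omega_l$ if $F_l\le\frac12\bar F_l+1/\log T$.
5. Assign $z$ to the class with the largest total weight of endorsements, breaking ties by the smallest index.

We prove three results for $p\ge2$.

* For **arbitrary densities**, a design with $T^{p+1}$ nearly parallel features satisfies $\lim_{T\to\infty}\lim_{n\to\infty}R_n=R^*$ (Theorem 2.1). If $T$ is selected on held-out data, the rule is consistent for all densities, and the number of features may grow arbitrarily slowly.
* For Lipschitz densities with bounded support, $n^{1-1/p}(\log n)^{4p+4}$ independent **uniformly random** features suffice for consistency (Theorem 3.1).
* For a certain pair of smooth densities with bounded support, **no** feature-wise rule with fixed $m$ and at most $n^{1-1/p}(\log n)^{-4}$ uniformly random features is consistent, even if it is designed with knowledge of the densities (Theorem 4.1).

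Other multivariate RNN rules were proposed by Pal and Ghosh (2001) and Bagui et al. (2003), and coordinate-wise $k$-NN voting by Akkuş and Güvenir (1996). The closest theory is that of Cannings and Samworth (2017) for voting over random projections. Their comparison with $R^*$ assumes that some low-dimensional projection is sufficient for the label.

Several other methods use information that is excluded here. Kleinberg (1997) and Fagin et al. (2003) find near neighbors from sorted projections by matching points across the lists. The rule of Biau et al. (2012) and the bagged rule of Hall and Samworth (2005) use multivariate distances, empirical or given. Pestov (2013) reduces the dimension by a nonlinear Borel injection. We know of no earlier general consistency theorem for rules that see only labels on linear features.

Section 2 analyzes the committee rule and treats designed features. Section 3 treats random features, Section 4 proves the lower bound, and Section 5 concludes.

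## 2. Limiting TPMC of the committee rule

Distances between probability laws are in total variation. We use three known facts about Poisson processes.

**(P1)** The distance between two Poisson processes is at most the $L^1$ distance between their intensities.

**(P2)** On a set of probability $\pi$, an independent sample of size $n$ is within distance $\pi$ of the Poisson process with the same mean measure. This follows from the same bound for the binomial and Poisson counts (Barbour and Hall, 1984).

**(P3)** (Wu, 2000, Proposition 3.1.) Let $\Psi$ be a bounded functional of a Poisson process with intensity measure $\nu$. Suppose that adding a point $x$ changes $\Psi$ by at most $a(x)$ in absolute value, where $a\le\beta$ and $\int a^2\,d\nu\le\alpha^2$. Then
$$
\mathrm P(|\Psi-\mathrm E\Psi|>r)\le2\exp\Big\{-\frac r{2\beta}\log\Big(1+\frac{\beta r}{\alpha^2}\Big)\Big\}.
$$

We first study the rule in a setting that covers both of our designs. Let $T\to\infty$, and put $L=(\log T)^2$ and $Q=[-1,1]^{p-1}$. A probability is *negligible* if it is $O(T^{-C})$ for every $C$. We write $|K|$ for the volume of a set $K$.

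The training points form a labeled Poisson process, and the point to be classified is the origin. Each committee has its own linear coordinates $\zeta=(\zeta_0,\zeta')$, where $\zeta'=(\zeta_1,\dots,\zeta_{p-1})$. In these coordinates its members have the form
$$
d_t(\zeta)=\zeta_0+t\cdot\zeta',\qquad t\in Q .
$$
Let $h_l$ be the intensity of $\omega_l$ in these coordinates, let $h=\sum_lh_l$, and let $N$ be the ball $\{\|\zeta\|\le L^5\}$.

Fix numbers $\lambda_l,\rho_l\ge0$ such that $\lambda=\sum_l\lambda_l>0$ and $\rho_l=0$ whenever $\lambda_l=0$. Let $\gamma=\gamma_T$ lie between two fixed negative powers of $T$. We assume the following, uniformly over the committees.

* **(A1)** The members are chosen independently of the process. Except with negligible probability, their number $k$ satisfies $L^3\le k\le T$. Given $k$, their parameters $t$ are independent, with a common law within $O(1/L)$ of the uniform law on $Q$.
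* **(A2)** Uniformly in $t\in Q$, the image of $h_l$ under $d_t$ has density $\lambda_l+O(L^{-2})$ on $[-L,L]$.
* **(A3)** $\int_Nh=O(\gamma L^{5p})$.
* **(A4)** $\int_Kh_l=\gamma(\rho_l|K|+o(1))$ for each bounded Borel set $K$.
* **(A5)** Let $K$ be bounded and $\tau>0$. The committees in whose coordinates a given point belongs to $K\cap\{|\zeta_1|\ge\tau\}$ have total weight $o(\gamma)$, uniformly in the point.

In the applications, $\lambda_l$ is the integral of $g_l$ over a hyperplane through $z$, while $\rho_l=g_l(z)$. Define
$$
q_l=\Big(1-\frac{\lambda_l}{\lambda}\Big)^2,\qquad G(\zeta)=\frac1{|Q|}\int_Qe^{-\lambda|d_t(\zeta)|}\,dt .
$$
The first lemma describes a single committee.

**Lemma 2.1.** *Assume (A1)–(A3). For each committee the following hold, except with negligible probability.*

(i) *If $N$ contains no training point, then $F_l=q_l+O(1/L)$ for all $l$.*

(ii) *If $N$ contains exactly one training point, with position $\zeta$ and class $\omega_j$, then*
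$$
F_j=q_j(1-G(\zeta))+O(1/L),\qquad F_l\ge q_l-O(1/L)\quad(l\ne j).
$$

**Proof.** For $t\in Q$, consider the points whose values of $d_t$ are nearest to $0$ in $[-L,0)$ and in $(0,L]$. Let $I_l(t)$ indicate that neither is from $\omega_l$, where a missing point counts as not from $\omega_l$.

By (A2), each interval is empty with probability at most $e^{-\lambda L/2}$. So, except with negligible probability, $F_l$ is the mean of $I_l(t)$ over the members. By (A1) and Hoeffding's inequality, this mean is within $O(1/L)$ of
$$
\Psi_l=\frac1{|Q|}\int_QI_l(t)\,dt,
$$
again except with negligible probability.

Condition on the points in $N$, and regard $\Psi_l$ as a functional of the process outside $N$. Adding a point $\zeta$ changes it by at most
$$
a(\zeta)=|\{t\in Q:|d_t(\zeta)|\le L\}|\,/\,|Q| .
$$
If $\zeta\notin N$ and $a(\zeta)>0$, then $|\zeta_0|\le L+\sqrt p\,\|\zeta'\|$, so $\|\zeta'\|$ is at least a constant multiple of $L^5$. The set defining $a(\zeta)$ lies in a strip of width $2L/\|\zeta'\|$. Hence $a=O(L^{-4})$ outside $N$.

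By (A2) and Fubini's theorem, $\int ah=O(L)$. Therefore $\int_{N^c}a^2h=O(L^{-3})$. Now (P3) shows that $\Psi_l$ is within $1/L$ of its conditional mean, except with probability $2e^{-cL}$ for some $c>0$. This is negligible.

It remains to find the conditional mean. Fix $t$ and project the process outside $N$ by $d_t$. By (A2), (A3) and (P1), on $[-L,L]$ the projection is within $O(1/L)$ of a homogeneous process with class intensities $\lambda_l$. In the homogeneous process on the line, the two neighbors of $0$ lie at independent exponential distances with rate $\lambda$. Their labels are independent of each other and of the distances, and have probabilities $\psi_l=\lambda_l/\lambda$. This gives (i).

An additional point of class $\omega_j$ with $d_t=d$ is the neighbor on its side with probability $e^{-\lambda|d|}$. Thus the conditional mean of $I_l(t)$ is
$$
(1-\psi_l)\big[e^{-\lambda|d|}\mathbf 1_{\{l\ne j\}}+(1-e^{-\lambda|d|})(1-\psi_l)\big]+O(1/L).
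$$
Integration over $t$ gives (ii). □

The next lemma shows that the endorsements measure the local quantities $\rho_l$. It needs no independence between committees.

**Lemma 2.2.** *Under (A1)–(A5), with probability tending to one the committee rule selects a class that maximizes $\rho_l$.*

**Proof.** Call a committee *regular* if its ball $N$ contains at most one point and the conclusions of Lemma 2.1 hold. Let $\#N$ be the number of points in $N$. By (A3) and Lemma 2.1,
$$
\mathrm E\big[(1+\#N)\mathbf 1_{\{\text{not regular}\}}\big]=O(\gamma^2L^{10p})+o(\gamma)=o(\gamma). \tag{1}
$$
Also $\mathrm P(\#N>0)\to0$. By Markov's inequality, the regular committees with empty $N$ have total weight tending to one in probability. In particular, $\bar F_l\to q_l$ in probability.

Suppose first that $\lambda_j=\lambda$ for some $j$. Then $q_j=0$, while $q_l=1$ and $\rho_l=0$ for $l\ne j$. Since $1/L=o(1/\log T)$, for large $T$ every regular committee with empty $N$ endorses $\omega_j$ and no other class. The lemma follows in this case.

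Otherwise all $q_l$ are positive. For $0<c<1$ put $K(c)=\{\zeta:G(\zeta)\ge c\}$. The function $G$ is continuous, equals one at the origin, tends to zero at infinity, and decreases strictly along every ray. So $K(c)$ is bounded, and its volume is positive and continuous in $c$.

Let $V_l(c)$ be the weighted mean, over the committees, of the number of points of $\omega_l$ in $K(c)$. We claim that
$$
V_l(c)/\gamma\to\rho_l|K(c)|\quad\text{in probability}. \tag{2}
$$
Put $K'=K(c)\cap\{|\zeta_1|\ge\tau\}$. The contribution of $K'$ to $V_l(c)$ is a sum $\sum\kappa(x)$ over the points $x$ of $\omega_l$, where $\sup\kappa=o(\gamma)$ by (A5). Its mean is $\gamma(\rho_l|K'|+o(1))$ by (A4). Its variance is the integral of $\kappa^2$ against the intensity, which is $o(\gamma^2)$. The contribution of $K(c)\setminus K'$ has mean $\gamma(O(\tau)+o(1))$. Letting $\tau\to0$ proves (2).

Fix $0<\varepsilon<\frac12$. The threshold in step 4 tends to $q_l/2$ in probability. Hence, with probability tending to one, every regular committee behaves as follows. It endorses $\omega_l$ if $K(\frac12+\varepsilon)$ contains a point of $\omega_l$, and it does so only if $K(\frac12-\varepsilon)$ contains one. By (1), the total weight $S_l$ of endorsements of $\omega_l$ then satisfies
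$$
V_l(\tfrac12+\varepsilon)-o_{\mathrm P}(\gamma)\le S_l\le V_l(\tfrac12-\varepsilon)+o_{\mathrm P}(\gamma).
$$
Using (2) and letting $\varepsilon\to0$, we obtain $S_l/\gamma\to\rho_l|K(\frac12)|$ in probability. The factor $|K(\frac12)|$ is positive and does not depend on $l$. □

We now specify the features. Write $x=(x_1,x')$ with $x'\in\mathbb R^{p-1}$, and call $x_1+b\cdot x'$ the feature with *slope* $b$. Let $e$ be the first coordinate vector of $\mathbb R^{p-1}$.

**Design A.** For an integer $T\ge3$, take $T^p$ committees of equal weight. The $i$th consists of the $T$ features with slopes
$$
\frac Tn\,(2ie+t_{ij}),\qquad j=1,\dots,T,
$$
where the $t_{ij}$ are independent and uniform on $Q$. Let $R_n(T)$ denote the resulting TPMC.

**Theorem 2.1.** *Let $p\ge2$. For all priors and all densities $f_1,\dots,f_s$, the limit $R(T)=\lim_{n\to\infty}R_n(T)$ exists, and*
$$
\lim_{T\to\infty}R(T)=R^* .
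$$

**Proof.** Put $\lambda_l=\int g_l(z_1,x')\,dx'$ and $\rho_l=g_l(z)$. For almost every $z$ under $g$, we have $0<\lambda<\infty$, and $z'$ is a Lebesgue point of each function $g_l(z_1,\cdot)$. At such a point, $\lambda_l=0$ implies $\rho_l=0$.

*The limit in $n$.* Fix $T$ and the $t_{ij}$. The slopes are $a/n$, where $a$ ranges over a fixed finite set $A$. Rescale the training points by
$$
u=n(x_1-z_1),\qquad y=x'-z' .
$$
The feature with slope $a/n$ orders them by $u+a\cdot y$. The points of $\omega_l$ have mean density $g_l(z_1+u/n,z'+y)$. We compare them with the Poisson process $\mathcal P_z$ whose intensities are $g_l(z_1,z'+y)\,du\,dy$.

For $M>0$ let $U=\bigcup_{a\in A}\{|u+a\cdot y|\le M\}$ and
$$
e_n(z)=\sum_l\int_U\big|g_l(z_1+u/n,z'+y)-g_l(z_1,z'+y)\big|\,du\,dy .
$$
For each $z'$,
$$
\int e_n(z)\,dz_1\le\sum_{l,a}\int\!\!\int_{-M}^M\Big\|g_l\Big(\cdot+\frac{d-a\cdot y}{n},z'+y\Big)-g_l(\cdot,z'+y)\Big\|_1\,\mathrm dd\,\mathrm dy .
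$$
The right side is bounded uniformly in $n$ and $z'$. It tends to zero by continuity of translation in $L^1$ and dominated convergence. Thus $e_n\to0$ locally in $L^1$. Since $Z$ has a density, $e_n(Z)\to0$ in probability.

By (P1) and (P2), the distance on $U$ between the rescaled sample and $\mathcal P_z$ is at most
$$
e_n(z)+\big(2M\lambda T^{p+1}+e_n(z)\big)/n .
$$
In $\mathcal P_z$, both neighbors on every feature satisfy $|u+a\cdot y|\le M$, except with probability at most $2T^{p+1}e^{-\lambda M}$. When they do, the points in $U$ determine all the votes. Let $n\to\infty$ and then $M\to\infty$, and average over the $t_{ij}$. We obtain
$$
R(T)=1-\int\sum_lg_l(z)\,\Pi_l^T(z)\,dz, \tag{3}
$$
where $\Pi_l^T(z)$ is the probability that the rule, applied to $\mathcal P_z$, selects $\omega_l$.

*The limit in $T$.* Give the $i$th committee the coordinates $\zeta'=Ty$ and $\zeta_0=u+2i\zeta_1$. Its members are then the features $d_{t_{ij}}$, and
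$$
h_l(\zeta)=\gamma\,g_l(z_1,z'+\zeta'/T),\qquad\gamma=T^{1-p}.
$$
Conditions (A1) and (A2) hold for large $T$ without error terms. Conditions (A3) and (A4) follow from the Lebesgue point property.

For (A5), a point with $|\zeta_1|\ge\tau$ has $u+2i\zeta_1$ in a given bounded interval for only $O(1+1/\tau)$ values of $i$. These committees have weight $O(T^{-p})=o(\gamma)$.

Lemma 2.2 therefore gives $\sum_lg_l(z)\Pi_l^T(z)\to\max_lg_l(z)$. Dominated convergence in (3) completes the proof. □

**Corollary 2.1.** *Let $p\ge2$, and let $T_n\le n$ tend to infinity arbitrarily slowly. Build the rules of Design A with $T=3,\dots,T_n$ from half of the sample, and use the one with the fewest errors on the other half. This rule is consistent for all densities, and it uses at most $T_n^{p+2}$ features.*

**Proof.** By Hoeffding's inequality and a union bound, its TPMC is at most
$$
\min_{3\le T\le T_n}R_{\lfloor n/2\rfloor}(T)+O\big(\sqrt{\log n/n}\big).
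$$
Its upper limit is therefore at most $\inf_TR(T)=R^*$. □

**Remark 2.1.** The hypotheses that $p\ge2$ and that densities exist cannot simply be dropped. If the data lie on a line, all features that are nonconstant on the line have the same two immediate neighbors.

## 3. Random features

Suppose now that the directions $\theta_1,\dots,\theta_J$ are independent and uniform on the unit sphere. The closely packed committees of Design A are no longer available. However, a training point at distance $r$ from $z$ is typically a rank neighbor for directions in a band of width about $1/(nr)$ around a great sphere. For the nearest points $r$ is about $n^{-1/p}$, so their bands contain many features once $J$ is well above $n^{1-1/p}$. We use pieces of such bands as committees, in the manner of the Hough transform (Duda and Hart, 1972).

Multiplying a feature by a nonzero constant does not change its votes. So we may represent each feature by its slope $b\in\mathbb R^{p-1}$, which has density proportional to $(1+\|b\|^2)^{-p/2}$. Write $b=(b_1,b'')$ with $b''\in\mathbb R^{p-2}$. For $p=2$, the variables $b''$ and $\beta$ below are absent.

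**Design B.** Put
$$
T=n,\qquad L=(\log n)^2,\qquad H=L^{-2},\qquad w=n^{-(1-1/p)}L^{-2},
$$
and keep the first $\lceil n^{1-1/p}L^{2p+2}\rceil$ features. For $\alpha\in[-H,H]$ and $\beta\in[-1,1]^{p-2}$, the committee $(\alpha,\beta)$ consists of the kept features with
$$
b''\in[-H,H]^{p-2},\qquad|b_1-\alpha-\beta\cdot b''|\le w .
$$
The weights are given by the uniform distribution of $(\alpha,\beta)$. Only finitely many distinct sets of features occur.

**Theorem 3.1.** *Let $p\ge2$, and let $f_1,\dots,f_s$ be Lipschitz on $\mathbb R^p$ with bounded support. With $J\ge n^{1-1/p}(\log n)^{4p+4}$ independent uniformly random features, the committee rule of Design B is consistent.*

**Proof.** Fix $z$ with $g(z)>0$, and define $\lambda_l,\rho_l$ as in Theorem 2.1. By continuity, $\lambda>0$, and $\lambda_l=0$ implies $\rho_l=0$. Write $x-z=(u,y)$ and $y=(y_1,y'')$.

Every slope used has $\|b\|=O(H)$. For such a slope and $|d|\le L$, the values $n(u+b\cdot y)$ of the points of $\omega_l$ have mean density at $d$ equal to
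$$
\int g_l(z_1+d/n-b\cdot y,\;z'+y)\,dy=\lambda_l+O(L^{-2}). \tag{4}
$$
Within the support of $g$, all the slabs $\{n|u+b\cdot y|\le L\}$ lie in a single set $\{|u|\le CH\}$, whose probability is $O(H)$. For a Poisson sample, (4) shows that both halves of the slab of every feature used are occupied, with probability tending to one. By (P2), we may therefore replace the sample by a Poisson process with intensities $ng_l$.

Give the committee $(\alpha,\beta)$ the coordinates
$$
\zeta_0=n(u+\alpha y_1),\qquad\zeta'=\big(nwy_1,\;nH(y''+\beta y_1)\big).
$$
Its slopes have the form $b''=Ht''$ and $b_1=\alpha+\beta\cdot b''+wt_1$, with $t=(t_1,t'')\in Q$. For these slopes $n(u+b\cdot y)=d_t(\zeta)$. The intensities are
$$
h_l(\zeta)=\gamma\,g_l(x(\zeta)),\qquad\gamma=\frac{n^{1-p}}{wH^{p-2}}=n^{-(p-1)^2/p}L^{2p-2}.
$$

We check the five conditions. The size of a committee is binomial with mean of order $L^4$. The density of the slopes is constant on the committee's region up to a factor $1+O(H^2)$. Together with Chernoff's bound, this gives (A1).

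Condition (A2) is (4), and (A3) holds because $g$ is bounded. For bounded $\zeta$ we have $\|x(\zeta)-z\|=O(1/(nw))\to0$, which gives (A4).

Finally, $|\zeta_1|\ge\tau$ means $|y_1|\ge\tau/(nw)$. For a given such point, boundedness of $\zeta$ confines $\alpha$ to an interval of length $O(w)$, and each coordinate of $\beta$ to an interval of length $O(w/H)$. These committees have weight
$$
O\big((w/H)^{p-1}\big)=O\big(n^{-(p-1)^2/p}\big)=o(\gamma),
$$
which is (A5).

By Lemma 2.2, the rule selects a class maximizing $g_l(z)$ with probability tending to one. Integration over $z$ gives $R_n\to R^*$. □

## 4. A lower bound for all feature-wise rules

We first construct two classes for which, inside a certain ball, the law of a single report does not depend on $z$. The construction is related to the nonuniqueness of the interior problem of tomography (Natterer, 1986).

**Lemma 4.1.** *Let $p\ge2$ and $B=\{\|x\|<\frac12\}$. There are two equally likely classes with smooth, compactly supported densities $f_1=g+v$ and $f_2=g-v$ such that:*

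(i) *$g>0$ on $\{\|x\|<3\}$, $\int_Bv=0$ and $\int_B|v|>0$;*

(ii) *for every unit vector $\theta$ and every $|t|\le1$, the probability of $\omega_1$ given $\theta\cdot X=t$ is a number $\psi(\theta)\in[\frac14,\frac34]$ that does not depend on $t$.*

**Proof.** Let $\mathcal Rf(\theta,t)$ be the integral of $f$ over the hyperplane $\{\theta\cdot x=t\}$. Every even smooth function of $t$ supported in $[-2,2]$ equals $\mathcal R\Phi$ for a smooth radial $\Phi$ supported in $\{\|x\|\le2\}$. This is the radial case of the range and support theorems for the Radon transform (Helgason, 1999, Chapter I).

Start with a smooth radial density $g$ that is positive exactly on $\{\|x\|<3\}$. Take an even second antiderivative of $\mathcal Rg$. Multiply it by an even smooth cutoff that equals one near $[-1,1]$ and is supported in $[-2,2]$. The fact just quoted yields a radial $\Phi$ with
$$
\partial_t^2\mathcal R\Phi=\mathcal Rg\qquad(|t|\le1). \tag{5}
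$$

Let $\Phi_0\ne0$ be smooth, radial and compactly supported in $B$. Replacing $(g,\Phi)$ by $(g+\tau\Delta\Phi_0,\;\Phi+\tau\Phi_0)$ preserves (5). For small $\tau$ it also preserves the stated properties of $g$. Since $\partial_1\partial_2\Phi_0\not\equiv0$, we may thus assume that $\partial_1\partial_2\Phi\not\equiv0$ on $B$.

Put $v=\varepsilon\,\partial_1\partial_2\Phi$, with $0<\varepsilon\le1$ so small that $|v|\le g$. The function $v$ is odd in $x_1$, which gives (i). If $\theta^{(1)},\theta^{(2)}$ are the first two coordinates of $\theta$, then (5) gives $\mathcal Rv=\varepsilon\theta^{(1)}\theta^{(2)}\mathcal Rg$ for $|t|\le1$. So (ii) holds with $\psi(\theta)=\frac12(1+\varepsilon\theta^{(1)}\theta^{(2)})$. □

We must next show that the reports are nearly independent. When $J$ is well above $\sqrt n$, many features share a neighbor, so a direct coupling is not enough. Part (b) of the next lemma covers this range by a second-moment calculation and a cluster expansion (compare Kotecký and Preiss, 1986).

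**Lemma 4.2.** *Consider a Poisson process with intensity measure $\nu$, and sets $S_1,\dots,S_J$ of finite measure. Let $W_j$ be a function of the points in $S_j$ and of its own independent randomization. Suppose that each possible value of $W_j$ has probability at least $c_0>0$. Put $\nu_{ij}=\nu(S_i\cap S_j)$ for $i\ne j$, and $\nu_{jj}=0$. Let $D$ be the distance between the law of $(W_1,\dots,W_J)$ and the product of its marginals.*

(a) *$D\le\sum_{i,j}\nu_{ij}$.*

(b) *Suppose that no point lies in more than $M\ge1$ of the sets. There is a constant $C=C(c_0)$ such that, with $\Lambda=C^M$, the conditions*
$$
\Lambda\max_j\sum_i\nu_{ij}\le\tfrac12,\qquad\sigma:=\Lambda\Big(\sum_{i,j}\nu_{ij}^2\Big)^{1/2}\le\tfrac12
$$
*imply $D^2\le e^{2\sigma^2}-1$.*

**Proof.** Fix $A\subseteq\{1,\dots,J\}$. For nonempty $E\subseteq A$, let $U_E$ be the set of points that belong to $S_j$ for all $j\in E$ and for no $j\in A\setminus E$. Put $\nu_E=\nu(\bigcap_{j\in E}S_j)$. In this proof, $|E|$ denotes cardinality.

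Give each $j\in E$ a copy of the Poisson process on $U_E$. Let $\mu_E$ be the joint law when the copies are identical, and $\mu'_E$ the joint law when they are independent. The true law of $(W_j)_{j\in A}$ is generated by $\bigotimes_E\mu_E$, and the product law by $\bigotimes_E\mu'_E$.

If $|E|=1$, then $\mu_E=\mu_E'$. In general their distance is at most $|E|\nu(U_E)$, because under either law all copies are empty with probability at least $1-|E|\nu(U_E)$. Take $A=\{1,\dots,J\}$ and sum over $|E|\ge2$. Since $|E|\le|E|(|E|-1)$, this gives (a).

For (b), call a set $E$ with $|E|\ge2$ a *block*. Let $\chi_j$, $j\in A$, be functions with $\mathrm E\chi_j(W_j)=0$ and $|\chi_j|\le1$. Expand
$$
\bigotimes_E\big(\mu'_E+(\mu_E-\mu'_E)\big).
$$
Each term corresponds to the family $\mathcal F$ of blocks for which the difference is chosen. If some $j\in A$ lies in no block of $\mathcal F$, then the copies given to $j$ split off as an independent factor with their correct law. The integral of $\prod_i\chi_i(W_i)$ against that term is then zero. Hence
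$$
\Big|\mathrm E\prod_{j\in A}\chi_j(W_j)\Big|\le\sum_{\mathcal F:\,\bigcup\mathcal F=A}\ \prod_{E\in\mathcal F}2|E|\nu_E . \tag{6}
$$

For each marginal law choose an orthonormal basis containing the constant function. It has at most $1/c_0$ elements, each bounded by $c_0^{-1/2}$. The quantity $D^2$ is at most the chi-square divergence from the product law. Parseval's identity and (6) therefore give
$$
D^2\le\sum_{A\ne\emptyset}\Big(\sum_{\mathcal F:\,\bigcup\mathcal F=A}\ \prod_{E\in\mathcal F}w_E\Big)^2,\qquad w_E=2|E|\,c_0^{-|E|}\nu_E . \tag{7}
$$

Expand the square, and give the blocks of the two families different colors. Each term is then a family of colored blocks in which every index that occurs does so at least twice. Its weight is the product of the $w_E$. Split each family into connected components, two blocks being adjacent if they intersect. This shows that the right side of (7) is at most $e^\Sigma-1$, where $\Sigma$ is the total weight of the connected families of this kind.

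By hypothesis, $\nu_E=0$ for $|E|>M$, and $\sum_{E\supseteq\{i,j\}}\nu_E\le2^M\nu_{ij}$ for $i\ne j$. So for a suitable $C$,
$$
\sum_{\text{colored }E\supseteq\{i,j\}}2^{|E|}w_E\le\Lambda\nu_{ij}. \tag{8}
$$
In particular, the sum of $2^{|E|}w_E$ over the colored blocks containing a given index is at most $\frac12$.

Let $V$ be any set of indices. We claim that the families of colored blocks all of which are connected to $V$ within the family, the empty family included, have total weight at most $2^{|V|}$. Use induction on the number of steps needed to reach every block from $V$. First choose the blocks that meet $V$. Then apply the induction hypothesis to their union. The total weight is at most
$$
\prod_{\text{colored }E\text{ meeting }V}\big(1+2^{|E|}w_E\big)\le e^{|V|/2}\le2^{|V|},
$$
which proves the claim.

For a family counted in $\Sigma$, the incidence graph of indices and colored blocks has minimum degree at least two. It therefore contains a cycle. The cycle consists of distinct indices $j_1,\dots,j_r$, with $r\ge2$, and distinct colored blocks $E_i\supseteq\{j_i,j_{i+1}\}$, where $j_{r+1}=j_1$. By the claim, summing over the rest of the family costs at most a factor $\prod_i2^{|E_i|}$.

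Let $\mathbf N$ be the symmetric matrix $(\nu_{ij})$. By (8),
$$
\Sigma\le\sum_{r\ge2}\operatorname{tr}\big((\Lambda\mathbf N)^r\big)\le\sum_{r\ge2}\sigma^r\le2\sigma^2 .\qquad\square
$$

**Theorem 4.1.** *Let $p\ge2$, fix $m$, and take the two classes of Lemma 4.1. Consider $m$-stage feature-wise rules with $J=J_n$ features. The pooling may depend on $n$ and on the densities. Suppose that one of the following holds.*

(i) *The directions are independent and uniform, and $J\le n^{1-1/p}(\log n)^{-4}$.*

(ii) *The sine of the angle between any two directions is at least $\delta_n\in(0,1]$, where $J^2(\log n)^4/(n\delta_n)\to0$.*

*Then*
$$
\liminf_{n\to\infty}R_n\ge R^*+\tfrac12\int_B|v|>R^* .
$$

**Proof.** Fix $z\in B$ and take the directions $\theta_j$ to be unit vectors. Let $\pi_j$ be the law of $2m$ independent labels, each equal to $\omega_1$ with probability $\psi(\theta_j)$. We shall show that, given the directions, the distance between the joint law of the reports and $\bigotimes_j\pi_j$ tends to zero in probability.

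This implies the theorem. The product law does not depend on $z$. Hence the probability of deciding $\omega_1$ is $a_n+o(1)$ for each $z\in B$, with $a_n$ independent of $z$. Since $\int_Bv=0$, the set $B$ contributes $\frac12\int_Bg+o(1)$ to $R_n$. It contributes only $\frac12\int_B(g-|v|)$ to $R^*$. Outside $B$, no rule improves on the Bayes rule.

*Reduction to a Poisson sample.* Put $L=(\log n)^2$ and $S_j=\{x:|\theta_j\cdot(x-z)|\le L/n\}$. The union of these slabs has probability $O(JL/n)\to0$. In a Poisson sample, each half of each slab has a mean count of order $L$. So, with probability tending to one, all of them contain at least $m$ points.

By (P2), we may work with a Poisson sample and compute the $j$th report $W_j$ from $S_j$ alone. Any missing labels are filled in independently, with probability $\psi(\theta_j)$ for $\omega_1$. By Lemma 4.1(ii), $W_j$ then has exactly the law $\pi_j$.

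Let $\varphi_{ij}$ be the angle between $\theta_i$ and $\theta_j$. Since $g$ is bounded and has bounded support,
$$
\nu_{ij}\le CL\min\Big(1,\frac L{n\sin\varphi_{ij}}\Big). \tag{9}
$$
In case (ii), $\sum\nu_{ij}=O(J^2L^2/(n\delta_n))\to0$. In case (i) with $p=2$, we have $\mathrm E\sum\nu_{ij}=O(J^2L^2\log n/n)\to0$. Lemma 4.2(a) settles both cases.

*Case (i) with $p\ge3$.* Delete the ball of radius $r=n^{-1/p}/\log n$ about $z$ from every slab. This ball is empty with probability tending to one. Its deletion changes each marginal law by $O(Lr^{p-1})$, and $JLr^{p-1}\to0$. So it suffices to prove $D\to0$ after the deletion. For large $n$ we may take $c_0=4^{-2m}/2$.

If a remaining point $x$ lies in $S_j$, then the unit vector $a=(x-z)/\|x-z\|$ satisfies $|\theta_j\cdot a|\le\delta$, where $\delta=L/(nr)$. Note that $J\delta\le1/\log n$. Take a $\delta$-net of the sphere with $O(n^{p-1})$ points, and put
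$$
M=\lceil2p\log n/\log\log n\rceil .
$$
For a fixed net point $a$, the probability that at least $M$ directions satisfy $|\theta_j\cdot a|\le2\delta$ is at most $(CJ\delta)^M\le n^{-2p+o(1)}$. Hence, with probability tending to one, no remaining point lies in more than $M$ slabs. For this $M$ we have $\Lambda=n^{o(1)}$.

The density of $\varphi_{ij}$ is proportional to $\sin^{p-2}\varphi$. Since $p\ge3$, (9) gives
$$
\mathrm E(\nu_{ij}\mid\theta_j)=O(L^2/n),\qquad\mathrm E\nu_{ij}^2=O(L^4\log n/n^2).
$$
Thus $\mathrm E\sum_{i,j}\nu_{ij}^2=O(n^{-2/p}\log n)$.

Given $\theta_j$, the terms of $\sum_i\nu_{ij}$ are independent, and the sum has mean $O(n^{-1/p})$. The expected squared deviations of these $J$ sums from their conditional means add up to at most $\mathrm E\sum_{i,j}\nu_{ij}^2$. By Markov's inequality, with probability tending to one,
$$
\max_j\sum_i\nu_{ij}\le n^{-1/(2p)},\qquad\Big(\sum_{i,j}\nu_{ij}^2\Big)^{1/2}\le n^{-1/(2p)} .
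$$
Lemma 4.2(b) now gives $D\to0$ in probability. □

**Remark 4.1.** Case (ii) covers every way of pooling the $m$-stage reports of the $p$ coordinates. It also explains the form of Design A. A feature-wise rule with fixed $m$ and $n^{o(1)}$ features fails on this example if all its angles exceed $n^{-1+\varepsilon}$ for some $\varepsilon>0$.

**Remark 4.2.** A majority poll cannot replace the committee step, whatever the number of features or stages. Let $f_1$ be smooth and supported in the unit ball. Let $f_2$ be smooth, radial and supported in $\{2\le\|x\|\le3\}$. Then $R^*=0$. Take $\xi_1$ so small that $\omega_1$ has conditional probability at most $1/16$ given $\theta\cdot X=t$, for all unit $\theta$ and $|t|\le\frac32$.

The $m$-stage univariate rule votes for $\omega_2$ whenever both immediate neighbors are from $\omega_2$. So for $\|z\|\le1$ and any features chosen independently of the data, the expected share of votes for $\omega_1$ is at most $\frac18+o(1)$. By Markov's inequality, the poll has TPMC at least $\frac34\xi_1-o(1)$.

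### Computational cost

Once the committees are formed and the $J$ projected samples are sorted, the votes for a new point cost $O(J(p+\log n))$ operations. In Design A the committees are disjoint, so pooling costs a further $O(sJ)$. For fixed $T$ the cost per point is thus logarithmic in $n$. The value of $T$ needed for a given accuracy depends on the densities and may be very large.

## 5. Conclusions

In two or more dimensions, first-stage rank votes on linear features carry enough information to approach the Bayes error rate for all class densities. The information can be recovered from the dependence among the votes, although a majority poll loses it. With designed features, a number that does not grow with $n$ achieves any prescribed limiting accuracy. With uniformly random features, a fixed number of stages, and Lipschitz densities of bounded support, the number needed for consistency is $n^{1-1/p}$ up to logarithmic factors.

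These results are asymptotic, and we make no claim about performance at practical sample sizes. The exact logarithmic factor, the rates of convergence, and the threshold when $m$ grows with $n$ remain open.

## References

Akkuş, A. and H.A. Güvenir (1996). K nearest neighbor classification on feature projections. *Proc. 13th Internat. Conf. Machine Learning*, 12–19.

Anderson, T.W. (1966). Some nonparametric multivariate procedures based on statistically equivalent blocks. In: P.R. Krishnaiah, Ed., *Multivariate Analysis*. Academic Press, New York.

Bagui, S.C. (1993). Classification using first stage rank nearest neighbor rule for multiple classes. *Pattern Recognition Lett.* 14, 537–544.

Bagui, S.C., S. Bagui, K. Pal and N.R. Pal (2003). Breast cancer detection using rank nearest neighbor classification rules. *Pattern Recognition* 36, 25–34.

Bagui, S.C. and N.R. Pal (1995). A multistage generalization of the rank nearest neighbor classification rule. *Pattern Recognition Lett.* 16, 601–614.

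Barbour, A.D. and P. Hall (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 473–480.

Biau, G., L. Devroye, V. Dujmović and A. Krzyżak (2012). An affine invariant $k$-nearest neighbor regression estimate. *J. Multivariate Anal.* 112, 24–34.

Cannings, T.I. and R.J. Samworth (2017). Random-projection ensemble classification. *J. Roy. Statist. Soc. B* 79, 959–1035.

Cover, T.M. and P.E. Hart (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13, 21–27.

Das Gupta, S. and H.E. Lin (1980). Nearest neighbor rules for statistical classification based on ranks. *Sankhyā A* 42.

Duda, R.O. and P.E. Hart (1972). Use of the Hough transformation to detect lines and curves in pictures. *Comm. ACM* 15, 11–15.

Fagin, R., R. Kumar and D. Sivakumar (2003). Efficient similarity search and classification via rank aggregation. *Proc. ACM SIGMOD*, 301–312.

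Hall, P. and R.J. Samworth (2005). Properties of bagged nearest neighbour classifiers. *J. Roy. Statist. Soc. B* 67, 363–379.

Helgason, S. (1999). *The Radon Transform*, 2nd ed. Birkhäuser, Boston.

Kleinberg, J.M. (1997). Two algorithms for nearest-neighbor search in high dimensions. *Proc. 29th ACM Symp. Theory of Computing*, 599–608.

Kotecký, R. and D. Preiss (1986). Cluster expansion for abstract polymer models. *Comm. Math. Phys.* 103, 491–498.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley, New York.

Pal, N.R. and S. Ghosh (2001). Some classification algorithms integrating Dempster–Shafer theory of evidence with the rank nearest neighbor rules. *IEEE Trans. Syst. Man Cybernet. A* 31, 59–66.

Pestov, V. (2013). Is the $k$-NN classifier in high dimensions affected by the curse of dimensionality? *Comput. Math. Appl.* 65, 1427–1437.

Stone, C.J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–645.

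Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* 118, 427–438.
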